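# On the Capacity of MIMO Interference Channels Beyond the Genie-Aided Noisy-Interference Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A new sufficient condition is given for treating interference as noise to achieve the sum-rate capacity of the two-user real Gaussian multiple-input-multiple-output interference channel (MIMO IC). The condition consists of linear matrix inequalities at one stationary pair of input covariances, and it allows any antenna numbers and ranks. It strictly contains the genie-aided condition of Shang and Poor, and for scalar channels it recovers the recent condition of Tan and Jafar. For invertible direct channels it gives a closed-form test in terms of two matrices $A_1,A_2$, with no Riccati equation. When all four channel matrices are invertible and the interference at the stationary pair is far enough above the noise in every direction, $\max_i\|A_i\|\le 1.6$ suffices, and this constant cannot be raised above $\sqrt e\approx1.649$. The first condition is also extended to weighted sum rates and $K$ users.

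## I. Introduction

In an interference channel (IC), each transmitter serves one receiver and disturbs the others. The capacity region of the two-user scalar Gaussian IC is known under very strong [2] and strong [3], [4] interference.

For weak interference, [5]–[7] showed that Gaussian inputs with interference treated as noise (TIN) achieve the sum-rate capacity if $u_1+u_2\le1$. Here $u_1=|h_3|(1+h_2^2P_2)$ and $u_2=|h_2|(1+h_3^2P_1)$, for unit direct gains and cross gains $h_2,h_3$. These *noisy-interference* results use a genie that gives side information to the receivers. Tan and Jafar [11] recently dispensed with the genie and enlarged the condition to $u_1^2+u_2^2\le1$, and somewhat further (Remark 3).

We consider the real MIMO IC
$$\mathbf y_1=H_1\mathbf x_1+H_2\mathbf x_2+\mathbf z_1,\qquad \mathbf y_2=H_3\mathbf x_1+H_4\mathbf x_2+\mathbf z_2. \tag{1}$$
The noises are $\mathcal N(0,I)$ and independent over time, and user $i$ has average block power at most $P_i>0$. The matrices may have any sizes and ranks. The sum-rate capacity is denoted by $C^*$.

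Shang, Chen, Kramer and Poor [1, Theorem 1] gave a noisy-interference condition for invertible $H_1,H_4$. It bounds two numerical radii for all feasible input covariances. General matrices were treated in [8], and Annapureddy and Veeravalli [9] needed only the optimal covariances when these have full rank. The condition of Shang and Poor [10, Theorem 2] includes these results and is the most general MIMO condition known to us. All of them are genie-aided.

We prove a strictly weaker sufficient condition, which removes the numerical-radius hypotheses of [1] altogether. We also bound the remaining room for improvement, and we obtain a much larger regime at high interference-to-noise ratio.

Our starting point is an idea of Tan and Jafar: pass gradually from a user's interference to that user's output, and split each entropy increment into a gain and a cost. They bound these by scalar multiples of entropies. We use a matrix-valued potential instead, which accommodates noncommuting matrices and singular covariances. At high interference we also replace their straight path by a random curved one. The derivative formula comes from [12], and related calculus appears in [13]–[15].

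Section II states the results and Section III proves them. Section IV gives examples and Section V concludes. We use the following notation.

- Bold letters are random vectors. Logarithms are natural.
- $|X|$, $\|X\|$ and $\|X\|_F$ are the determinant, spectral norm and Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$.
- $\preceq$ is the positive semidefinite order, and $\|a\|_X^2=a^TXa$.
- $[X]_{jk}$ is the block of $X$ indexed by users $j$ and $k$.

## II. Main Results

Call $(S_1,S_2)$ *feasible* if $S_i\succeq0$ and $\operatorname{tr}S_i\le P_i$. Put
$$\begin{aligned}B_1&=I+H_2S_2H_2^T,&V_1&=B_1+H_1S_1H_1^T,\\ B_2&=I+H_3S_1H_3^T,&V_2&=B_2+H_4S_2H_4^T.\end{aligned}\tag{2}$$
TIN achieves the sum rate
$$R(S_1,S_2)=\tfrac12\log\frac{|V_1||V_2|}{|B_1||B_2|}.\tag{3}$$
The gradients of $2R$ are
$$G_1=H_1^TV_1^{-1}H_1-H_3^T(B_2^{-1}-V_2^{-1})H_3,\qquad G_2=H_4^TV_2^{-1}H_4-H_2^T(B_1^{-1}-V_1^{-1})H_2 .$$
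A feasible pair is *stationary* if there are $\lambda_i\ge0$ with
$$W_i:=\lambda_iI-G_i\succeq0,\qquad W_iS_i=0,\qquad\lambda_i(P_i-\operatorname{tr}S_i)=0.\tag{4}$$
These are the Karush–Kuhn–Tucker conditions, so every maximizer of $R$ is stationary. At a stationary pair define
$$\begin{aligned}C_1&=H_1^TV_1^{-1}H_2,&D_1&=\lambda_1I-H_3^TV_2^{-1}H_3,\\ C_2&=H_4^TV_2^{-1}H_3,&D_2&=\lambda_2I-H_2^TV_1^{-1}H_2.\end{aligned}$$

**Theorem 1.** Let $(S_1,S_2)$ be stationary. Suppose there are matrices $X_1,X_2$ such that, for $(i,j)=(1,2)$ and $(2,1)$,
$$\begin{bmatrix}W_i&X_i\\X_i^T&D_j\end{bmatrix}\succeq0,\qquad\begin{bmatrix}D_i&C_i+X_i\\(C_i+X_i)^T&\lambda_jI\end{bmatrix}\succeq0.\tag{5}$$
Then $C^*=R(S_1,S_2)$.

*Remark 1:* The pair need not be known in advance to maximize the nonconcave function $R$. If $\lambda_1,\lambda_2>0$, the choice $X_i=0$ reduces (5) to
$$C_1C_1^T\preceq\lambda_2D_1,\qquad C_2C_2^T\preceq\lambda_1D_2.\tag{6}$$

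**Theorem 2.** Let $(S_1,S_2)$ be stationary, and let $A_1,A_2$ satisfy
$$H_3=A_1^TB_1^{-1}H_1,\qquad H_2=A_2^TB_2^{-1}H_4.\tag{7}$$
Then $C^*=R(S_1,S_2)$ if
$$A_1A_1^T+A_2^TB_2^{-1}A_2\preceq I,\qquad A_2A_2^T+A_1^TB_1^{-1}A_1\preceq I.\tag{8}$$
In particular, it suffices that
$$\rho(A_1,A_2):=\max\{\|A_1A_1^T+A_2^TA_2\|,\ \|A_2A_2^T+A_1^TA_1\|\}\le1 .$$

*Remark 2:* For invertible $H_1,H_4$, (7) gives the matrices of [1]:
$$A_1=B_1H_1^{-T}H_3^T,\qquad A_2=B_2H_4^{-T}H_2^T.\tag{9}$$
The numerical-radius conditions of [1] express the solvability of two Riccati equations, with right-hand sides $I-A_1A_1^T-A_2^TA_2$ and $I-A_2A_2^T-A_1^TA_1$. (The statement in [1] prints $I-A_1A_1^T-A_2A_2^T$ for both. We follow the equations in its proof.) These matrices must be positive definite for the radii to be defined. By Theorem 2, their positivity alone, at one stationary pair, is enough.

*Remark 3:* For scalar channels at full power, (8) reads $u_1^2+u_2^2/B_2\le1$ and $u_2^2+u_1^2/B_1\le1$. This is [11, Theorem 2].

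We next state the condition of [10, Theorem 2] in our notation. Given matrices $A_i$ and $\Sigma_i$, put
$$N_i=A_i^TB_i^{-1},\quad Z_i=\Sigma_i-A_i^TB_i^{-1}A_i,\quad L_1=H_3-N_1H_1,\quad L_2=H_2-N_2H_4.$$
The condition asks that, at a maximizer of $R$, some $A_i,\Sigma_i$ satisfy
$$\Sigma_i\succ A_i^TA_i,\qquad\Sigma_j\preceq I-A_i\Sigma_i^{-1}A_i^T\quad(j\ne i),\tag{10}$$
$$L_iS_i=0,\qquad W_i\succeq L_i^TZ_i^{-1}L_i.\tag{11}$$

**Theorem 3.** At any stationary pair, (10) and (11) imply (5) for some $X_1,X_2$. There is a channel to which Theorem 1 applies but for which (10) and (11) cannot be satisfied at any maximizer of $R$.

For square $A_1,A_2$ of equal size, let $\omega(A_1,A_2)$ be the maximum of $\langle Y_1,A_1Y_2A_1^T+A_2^TY_2A_2\rangle$ over $Y_i\succeq0$ with $\|Y_i\|_F=1$.

**Theorem 4.** We have $\rho/\sqrt2\le\omega\le\rho$. If $A_1=A_2=A$ is normal, then $\omega=\rho=2\|A\|^2$. If $\omega(A_1,A_2)>1$, then for every $\epsilon>0$ there is a channel with invertible $H_1,H_4$ such that $C^*>\max R$ and the matrices (9) are within $\epsilon$ of $A_1,A_2$ for all feasible pairs.

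Thus any open set of pairs $(A_1,A_2)$ that guarantees optimality of TIN lies in $\{\rho\le1\}$ dilated by $2^{1/4}$. For $A_1=A_2=A$ normal, our threshold $\|A\|\le1/\sqrt2$ is sharp in this sense, whereas (10) forces $\|A\|\le1/2$ by (24) below. The channels in Theorem 4 have low power. At high interference much more is true.

**Theorem 5.** Let $H_1,\dots,H_4$ be invertible $t\times t$ matrices. Let $(S_1,S_2)$ be stationary with $B_1,B_2\succeq bI$, and let $A_i$ be given by (9). Put $c_0=(2\log2-1)^{-1/2}=1.608\ldots$

(a) For each $c<c_0$ there is $b_0(c)$ such that $b\ge b_0(c)$ and $\max_i\|A_i\|\le c$ imply $C^*=R(S_1,S_2)$.

(b) For each $c>\sqrt e$ there is $b_1(c,t)$ such that $b\ge b_1(c,t)$ and $\max_i\|A_i\|=c$ imply $C^*>R(S_1,S_2)$.

Conditions (8) and (10) both force $\|A_i\|\le1$, so part (a) covers channels outside both. That the scalar region of [11] can be enlarged is suggested in a footnote there.

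Finally, consider $K$ users with powers $P_k>0$ and outputs $\mathbf y_k=\mathcal H_k\mathbf x+\mathbf z_k$, where $\mathbf x$ stacks the inputs. Let $S=\operatorname{diag}(S_1,\dots,S_K)$. For a matrix $H$ acting on $\mathbf x$, let $H^{(k)}$ be $H$ with the columns of user $k$ set to zero, and put
$$\theta(H)=H^T(I+HSH^T)^{-1}H,\qquad\Theta_k=\theta(\mathcal H_k),\qquad\Xi_k=\theta(\mathcal H_k^{(k)}).\tag{12}$$
Let $R_k(S)$ be the TIN rate of user $k$. For weights $\mu_k>0$, define stationarity by (4) with $G_j=\sum_k\mu_k[\Theta_k-\Xi_k]_{jj}$.

**Theorem 6.** Let $S$ be stationary. Suppose there are matrices $\Omega_k\succeq0$, and matrices $E_k\succeq0$ supported on block $(k,k)$, such that for every $k$
$$\mu_k[\Omega_k]_{kk}\preceq W_k,\qquad E_k\preceq\Theta_k+\Omega_k,\qquad\Xi_k\preceq\sum_{j\ne k}E_j,\tag{13}$$
$$\sum_{j\ne k}\mu_j[\Omega_j+\Xi_j]_{kk}\preceq\mu_k[\Theta_k+\Omega_k]_{kk}.\tag{14}$$
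Then the maximum of $\sum_k\mu_kR_k$ over the capacity region is $\sum_k\mu_kR_k(S)$.

## III. Proof of the Main Results

### A. Preliminaries

Fix $S$, and let $\mathcal D=\{\Theta\succeq0:S^{1/2}\Theta S^{1/2}\prec I\}$. This set is convex.

**Lemma 1.**

(a) The map $\theta$ has range $\mathcal D$, and $\theta(H)=\Theta$ if and only if $H^TH=\Gamma(\Theta):=\Theta(I-S\Theta)^{-1}$. The map $\Gamma$ is increasing.

(b) $U_k(\Theta):=\theta(H^{(k)})$ depends only on $\Theta=\theta(H)$ and is convex in the semidefinite order. If $K=2$ and $S_1\succ0$, then
$$[U_1(\Theta)]_{22}=[\Theta]_{22}+[\Theta]_{21}(S_1^{-1}-[\Theta]_{11})^{-1}[\Theta]_{12}.\tag{15}$$

Now fix independent zero-mean input sequences $\mathbf x_1^n,\dots,\mathbf x_K^n$, either finitely valued or Gaussian. Let $\mathbf x(\tau)$ be the stacked input at time $\tau$, and put
$$Q=\frac1n\sum_\tau\mathbb E[\mathbf x(\tau)\mathbf x(\tau)^T]=\operatorname{diag}(Q_1,\dots,Q_K).$$
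For $\Theta=\theta(H)$, let $\mathbf y(\tau)=H\mathbf x(\tau)+\mathbf z(\tau)$ with standard Gaussian noise, and define
$$\Phi(\Theta)=\log|I+HSH^T|+\langle\Theta,Q-S\rangle-\tfrac2nI(\mathbf x^n;\mathbf y^n),\tag{16}$$
$$\mathbf v(\tau)=\mathbb E[\mathbf x(\tau)-SH^T\mathbf z(\tau)\mid\mathbf y^n],\qquad M(\Theta)=\frac1n\sum_\tau\mathbb E[\mathbf v(\tau)\mathbf v(\tau)^T].$$
Here $\frac n2\Phi$ is the relative entropy of $\mathbf y^n$ from its law under i.i.d. $\mathcal N(0,S)$ inputs. The vector $\mathbf v$ is a version of the Föllmer drift [15]. Our matrix-valued potential is
$$\bar M(\Theta)=\int_0^1M(s\Theta)\,ds.$$

**Lemma 2.** $\Phi$ and $M$ are well defined and continuous on $\mathcal D$, and the following hold.

(a) Along any $C^1$ path in $\mathcal D$, $\dot\Phi=\langle\dot\Theta,M(\Theta)\rangle$. In particular, $\Phi(\Theta)=\langle\Theta,\bar M(\Theta)\rangle$.

(b) If $\Theta'\preceq\Theta$, then $0\preceq M(\Theta')\preceq M(\Theta)$.

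(c) If each $E_k\in\mathcal D$ is supported on block $(k,k)$, then so is $M(E_k)$, and $M(\sum_kE_k)=\sum_kM(E_k)$.

(d) If $\Omega\succeq0$ and $[\Omega]_{kk}S_k=0$, then
$$\langle\Omega,M(\Theta)\rangle\le\langle[\Omega]_{kk},Q_k\rangle+\langle\Omega,M(U_k(\Theta))\rangle .$$

Lemmas 1 and 2 are proved in the Appendix. The next lemma is a matrix form of the path argument of [11].

**Lemma 3.** Let $\Theta,E\in\mathcal D$, with $E$ supported on block $(k,k)$. Let $\Omega\succeq0$ satisfy $[\Omega]_{kk}S_k=0$ and $\Theta+\Omega\succeq E$. Then
$$\Phi(\Theta)\ge\langle\Theta+\Omega,\bar M(E)\rangle-\langle\Omega,\bar M(U_k(\Theta))\rangle-\langle[\Omega]_{kk},Q_k\rangle.\tag{17}$$

*Proof.* Put $\Theta^s=s\Theta+(1-s)E$. By Lemma 2(a),
$$\Phi(\Theta)-\Phi(E)=\int_0^1\big(\langle\Theta+\Omega-E,M(\Theta^s)\rangle-\langle\Omega,M(\Theta^s)\rangle\big)\,ds .$$
Since $\Theta^s\succeq(1-s)E$, the first term integrates to at least $\langle\Theta+\Omega-E,\bar M(E)\rangle$. Since $U_k(E)=0$, convexity gives $U_k(\Theta^s)\preceq sU_k(\Theta)$. By Lemma 2(d) and (b), the subtracted term is therefore at most $\langle[\Omega]_{kk},Q_k\rangle+\langle\Omega,M(sU_k(\Theta))\rangle$. Integrate and add $\Phi(E)=\langle E,\bar M(E)\rangle$. ∎

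**Lemma 4.** For $\Lambda,\Lambda'\succ0$, we have $T\Lambda T^T\preceq\Lambda'$ if and only if $T^T\Lambda'^{-1}T\preceq\Lambda^{-1}$.

Indeed, both statements say that $\|\Lambda'^{-1/2}T\Lambda^{1/2}\|\le1$.

### B. Proof of Theorems 1 and 6

TIN achieves the stated rates, so only the converse is needed. Subtracting the mean from each codebook preserves the mutual informations and does not increase power. We may thus assume zero-mean inputs with $\operatorname{tr}Q_k\le P_k$.

Write $I(\mathbf x_k^n;\mathbf y_k^n)=I(\mathbf x^n;\mathbf y_k^n)-I(\mathbf x^n;\mathbf y_k^n|\mathbf x_k^n)$. The last term is the mutual information of the channel $\mathcal H_k^{(k)}$, so (16) gives
$$\tfrac2nI(\mathbf x_k^n;\mathbf y_k^n)=2R_k(S)+\langle\Theta_k-\Xi_k,Q-S\rangle-\Phi(\Theta_k)+\Phi(\Xi_k).$$
Put $\Delta=\sum_k\mu_k[\Phi(\Theta_k)-\Phi(\Xi_k)]$. Summing and using (4),
$$\frac2n\sum_k\mu_kI(\mathbf x_k^n;\mathbf y_k^n)=2\sum_k\mu_kR_k(S)-\sum_k\big[\lambda_k(P_k-\operatorname{tr}Q_k)+\langle W_k,Q_k\rangle\big]-\Delta.\tag{18}$$

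By (13) and $W_kS_k=0$, we have $[\Omega_k]_{kk}S_k=0$. The $(k,k)$ block of $E_k\preceq\Theta_k+\Omega_k$ then shows that $E_k\in\mathcal D$. Also $U_k(\Theta_k)=\Xi_k$, and Lemma 2(b), (c) give $\bar M(\Xi_k)\preceq\sum_{j\ne k}\bar M(E_j)$. Lemma 3 and $\Phi(\Xi_k)=\langle\Xi_k,\bar M(\Xi_k)\rangle$ now yield
$$\Phi(\Theta_k)-\Phi(\Xi_k)\ge\langle\Theta_k+\Omega_k,\bar M(E_k)\rangle-\sum_{j\ne k}\langle\Omega_k+\Xi_k,\bar M(E_j)\rangle-\langle[\Omega_k]_{kk},Q_k\rangle .$$
Multiply by $\mu_k$ and sum. Each $\bar M(E_k)\succeq0$ is supported on block $(k,k)$, where its total coefficient is positive semidefinite by (14). Hence
$$\frac2n\sum_k\mu_kI(\mathbf x_k^n;\mathbf y_k^n)\le2\sum_k\mu_kR_k(S)-\sum_k\big[\lambda_k(P_k-\operatorname{tr}Q_k)+\langle W_k-\mu_k[\Omega_k]_{kk},Q_k\rangle\big].\tag{19}$$
Each bracket is nonnegative, so Fano's inequality proves Theorem 6.

For Theorem 1, take $\mathcal H_1=[H_1,H_2]$, $\mathcal H_2=[H_3,H_4]$ and $\mu_1=\mu_2=1$. By (4),
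$$D_1=[\Theta_1-\Xi_2]_{11}+W_1,\qquad D_2=[\Theta_2-\Xi_1]_{22}+W_2.\tag{20}$$
Choose $E_1=\Xi_2$, $E_2=\Xi_1$ and
$$\Omega_1=\begin{bmatrix}W_1&X_1\\X_1^T&D_2\end{bmatrix},\qquad\Omega_2=\begin{bmatrix}D_1&X_2^T\\X_2&W_2\end{bmatrix}.$$
Up to the order of the blocks, the matrices in (5) are $\Omega_i$ and $\Theta_i+\Omega_i-E_i$. Thus (13) holds, and (14) holds with equality by (20). ∎

### C. Proof of Theorem 2

Take $X_i=0$. By (20), the quadratic form of the second matrix in (5), for $i=1$, is $q+\|a_1\|_{W_1}^2+\|a_2\|_{W_2}^2$, where
$$q=\|H_1a_1+H_2a_2\|^2_{V_1^{-1}}+\|H_4a_2\|^2_{V_2^{-1}}-\|H_3a_1\|^2_{B_2^{-1}}-\|H_2a_2\|^2_{B_1^{-1}}.\tag{21}$$
Let $N_i=A_i^TB_i^{-1}$. By (7), the matrix
$$T=\begin{bmatrix}N_1&-N_1N_2\\0&N_2\end{bmatrix}$$
maps $(H_1a_1+H_2a_2,\,H_4a_2)$ to $(H_3a_1,\,H_2a_2)$. By Lemma 4, $q\ge0$ provided that
$$\operatorname{diag}(B_2,B_1)-T\operatorname{diag}(V_1,V_2)T^T\succeq0 .$$
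From (2) and (7), $N_iV_iN_i^T=B_j-I+A_i^TB_i^{-1}A_i$ for $j\ne i$. At an arbitrary vector, written as $(u,\,v+N_1^Tu)$, the displayed matrix has the quadratic form
$$\|u\|^2_{B_2}+\|v+N_1^Tu\|^2_{B_1}-\|N_1^Tu\|^2_{V_1}-\|N_2^Tv\|^2_{V_2}=\|u+A_1^Tv\|^2+v^T(I-A_1A_1^T-A_2^TB_2^{-1}A_2)v .$$
This is nonnegative by (8), and the case $i=2$ is symmetric. In particular the diagonal blocks $D_1,D_2$ are positive semidefinite, so the first inequality in (5) also holds. Finally, $\rho\le1$ implies (8) because $B_i\succeq I$. ∎

### D. Proof of Theorem 3

Put
$$\Omega_1'=[L_1,-N_1H_2]^TZ_1^{-1}[L_1,-N_1H_2],\qquad\Omega_2'=[-N_2H_3,L_2]^TZ_2^{-1}[-N_2H_3,L_2].$$
We have $[H_3,0]=N_1[H_1,H_2]+[L_1,-N_1H_2]$. Since $L_1S_1=0$, we also have $N_1V_1N_1^T+Z_1=\Sigma_1+H_3S_1H_3^T$. Lemma 4 with $T=[N_1,I]$ and $\Lambda=\operatorname{diag}(V_1,Z_1)$ gives
$$\Theta_1+\Omega_1'\succeq\operatorname{diag}\big(H_3^T(\Sigma_1+H_3S_1H_3^T)^{-1}H_3,\ 0\big).$$
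By the Woodbury identity and (10),
$$[\Xi_2+\Omega_2']_{11}=H_3^T(B_2-A_2\Sigma_2^{-1}A_2^T)^{-1}H_3\preceq H_3^T(\Sigma_1+H_3S_1H_3^T)^{-1}H_3 .$$
Together with the symmetric argument, this gives
$$\Theta_1+\Omega_1'\succeq\Xi_2+\operatorname{diag}([\Omega_2']_{11},0),\qquad\Theta_2+\Omega_2'\succeq\Xi_1+\operatorname{diag}(0,[\Omega_1']_{22}).\tag{22}$$
By (11), $[\Omega_i']_{ii}\preceq W_i$. The diagonal blocks of (22), with (20), then give $[\Omega_i']_{jj}\preceq D_j$ for $j\ne i$. Choose $X_i=[\Omega_i']_{ij}$. The matrices of Section III-B satisfy $\Omega_i\succeq\Omega_i'\succeq0$ and $\Theta_i+\Omega_i\succeq\Xi_j$, which is (5). Example 1 in Section IV proves the strictness claim. ∎

We record two consequences of the genie conditions. First, let $a_i$ lie in the range of $S_i$, so that $L_ia_i=0$ and $W_ia_i=0$. Adding the inequalities (22) at $(a_1,a_2)$ gives
$$\lambda_1\|a_1\|^2+\lambda_2\|a_2\|^2+2a_1^T(C_1+C_2^T)a_2\ge0.\tag{23}$$
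Second, let $u,v$ be complex unit vectors, and put $s_1=v^H\Sigma_1v$ and $s_2=u^H\Sigma_2u$. By (10) and the Cauchy–Schwarz inequality,
$$|u^HA_1v|+|v^HA_2u|\le\sqrt{s_1(1-s_2)}+\sqrt{s_2(1-s_1)}\le1.\tag{24}$$

### E. Proof of Theorem 4

The objective defining $\omega$ equals $\langle Y_1A_1,A_1Y_2\rangle+\langle Y_1A_2^T,A_2^TY_2\rangle$. The Cauchy–Schwarz inequality therefore gives $\omega\le\rho$. Taking $Y_2=uu^T$ and optimizing $Y_1$ gives
$$\omega\ge(\|A_1u\|^4+\|A_2^Tu\|^4)^{1/2}\ge(\|A_1u\|^2+\|A_2^Tu\|^2)/\sqrt2 .$$
With the symmetric bound, $\omega\ge\rho/\sqrt2$. In the normal case, take $Y_1=Y_2$ proportional to the projector onto the top eigenspace of $A^TA$. This projector commutes with $A$, so the objective is $2\|A\|^2=\rho$.

Now let $\omega>1$, attained at $Y_1,Y_2$. As in the scalar case [11], we beat TIN by time sharing. Start with $H_1=H_4=I$, $H_2=A_2^T$ and $H_3=A_1^T$. Then
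$$2R=\operatorname{tr}(S_1+S_2)-\tfrac12\|S_1\|_F^2-\tfrac12\|S_2\|_F^2-\langle S_1,A_1S_2A_1^T+A_2^TS_2A_2\rangle+O(\|S\|^3).$$
Let $S^0=(0,\delta I)$ and $S^1=(\delta Y_1,\delta(I-Y_2))$. At $S^1$, the function $R$ exceeds its tangent plane at $S^0$ by
$$\beta=\tfrac12(\omega-1)\delta^2+O(\delta^3).$$
Fix $\delta$ so small that $\beta>0$ and $G:=G_1(S^0)\succ0$.

For small $\nu>0$, impose the constraints $\langle G,S_1\rangle\le P_1:=\nu\delta\langle G,Y_1\rangle$ and $\operatorname{tr}S_2\le P_2:=\operatorname{tr}(\delta I)$. The first becomes an ordinary power constraint when $G^{1/2}\mathbf x_1$ is taken as the input. This change does not affect the matrices (9), which equal $B_iA_i=A_i+O(\delta)$ for all feasible pairs.

The function $R(0,S_2)=\frac12\log|I+S_2|$ is uniquely maximized at $\delta I$. Hence the maximizers of $R$ tend to $S^0$ as $\nu\to0$, and expanding in $S_1$ gives
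$$\max R\le R(S^0)+P_1/2+o(\nu).$$
Now use $S^1$ for a fraction $\nu$ of the time, and $(0,\delta I+\frac{\nu\delta}{1-\nu}Y_2)$ otherwise. This meets the constraints and achieves $R(S^0)+P_1/2+\nu\beta+O(\nu^2)$, which is larger for small $\nu$. ∎

### F. Proof of Theorem 5

*1) Normalization.* For $b>1$ we have $S_i\succ0$, so $W_i=0$. By (18), part (a) follows if $\Delta\ge0$ for all inputs. Taking $H_3\mathbf x_1$ and $H_2\mathbf x_2$ as the inputs changes neither $\Delta$, $A_i$, $B_i$ nor the rates. So assume $H_2=H_3=I$, and define $D_i$ by (20) with $W_i=0$.

Then $S_1=B_2-I$ and $H_1^{-1}=N_1=A_1^TB_1^{-1}$. Put $T_1=A_1^TB_1^{-1}A_1$ and $\Pi=(S_1+T_1)^{-1}$. Both have norm $O(1/b)$, with constants depending only on $c$. We have
$$\Theta_1=[I,N_1]^T\Pi[I,N_1],\qquad C_1=\Pi N_1,\qquad D_1=\Pi-B_2^{-1}.$$
The Woodbury identity gives
$$D_1=\Pi\big((I-T_1)^{-1}+\Pi\big)^{-1}\Pi=B_2^{-1}\big((I-T_1)^{-1}-B_2^{-1}\big)^{-1}B_2^{-1}.$$
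Hence $F:=C_1^TD_1^{-1}C_1=N_1^T(I+O(1/b))N_1$, and by symmetry $D_2=B_1^{-1}(I+O(1/b))B_1^{-1}$. Since $N_1^TN_1\preceq c^2B_1^{-2}$, there is $\epsilon=O(1/b)$ with
$$0\prec D_i\preceq\epsilon B_j^{-1}\ (j\neq i),\qquad[\Theta_1]_{22}\preceq\epsilon F,\qquad F\preceq(c^2+\epsilon)D_2.\tag{25}$$

*2) A differential inequality.* Let $c<c_0$. Fix a small $\eta>0$, and put $\gamma=\eta/2$ and $\ell=\eta^{-3}$. All constants in $O(\eta)$ below are absolute. Take $b$ so large that $\epsilon\le\eta/6$ and $(\ell+\eta^{-1}+1)F\preceq\gamma B_1^{-1}$. Define
$$\Theta(\alpha,\sigma,\zeta)=\alpha\Theta_1+\operatorname{diag}\big((1-\alpha)\Pi-\sigma D_1,\ \zeta F\big),\qquad\phi(\alpha,\sigma,\zeta)=\Phi(\Theta(\alpha,\sigma,\zeta)).$$
Then $\Theta(1,0,0)=\Theta_1$ and $\Theta(0,1,0)=\Xi_2$.

Consider the box $0\le\alpha\le1-\eta$, $\eta\le\sigma\le3$, $0\le\zeta\le\ell$. There $S_1^{-1}-[\Theta]_{11}\succeq\sigma D_1$, so (15) and (25) give
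$$\Theta\succeq\operatorname{diag}(\gamma B_2^{-1},\zeta F),\qquad[U_1(\Theta)]_{22}\preceq(\zeta+\alpha^2/\sigma+\epsilon)F\preceq\gamma B_1^{-1}.\tag{26}$$
The bound on the right side of (15) also shows that $\Theta\in\mathcal D$, by a Schur complement, because $B_1^{-1}\prec S_2^{-1}$.

For $j\ne i$ put
$$m_i=\langle D_i,[M(\gamma\Xi_j)]_{ii}\rangle,\qquad\bar m_i=\langle D_i,[\bar M(\Xi_j)]_{ii}\rangle,\qquad f(s)=\langle F,[M(\operatorname{diag}(0,sF))]_{22}\rangle .$$
On $[0,\ell+\eta^{-1}+1]$, the function $f$ is nondecreasing and $0\le f\le f^*:=(c^2+\epsilon)m_2$.

Take a path in the box with $\dot\alpha\ge0$, $\dot\sigma<0$ and $\dot\zeta\le0$, and let $r=\dot\alpha^2/|\dot\sigma|$. By the definition of $F$,
$$\dot\Theta+\operatorname{diag}(0,(r-\dot\zeta)F)=\begin{bmatrix}|\dot\sigma|D_1&\dot\alpha C_1\\\dot\alpha C_1^T&rF+\dot\alpha[\Theta_1]_{22}\end{bmatrix}\succeq0 .$$
Lemma 2 and (26) therefore give
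$$\dot\phi\ge|\dot\sigma|m_1+rf(\zeta)-(r-\dot\zeta)f(\zeta+\alpha^2/\sigma+\epsilon).\tag{27}$$

*3) A path with three legs.* For a constant $\kappa\in[1,2]$ chosen below, let $\sigma(\alpha)=\kappa(1-\alpha^2)$ and $w(\alpha)=\alpha^2/\sigma(\alpha)$. Fix $\xi\in(0,1-\eta]$.

The first leg is the segment from $(0,\sigma(\xi)+\eta,\ell)$ to $(\xi,\sigma(\xi),0)$. On it, $r\le1/\eta$ and $\alpha^2/\sigma\le w(\xi)\le1/\eta$. By Lemma 2(a), (c), we have $\phi(0,\sigma,\ell)=\phi(0,\sigma,0)+\int_0^\ell f$. Integrating (27),
$$\begin{aligned}\phi(\xi,\sigma(\xi),0)-\phi(0,\sigma(\xi)+\eta,0)&\ge-\Big(1+\frac r\ell\Big)\int_0^\ell[f(s+w(\xi)+\epsilon)-f(s)]\,ds\\&=-\Big(1+\frac r\ell\Big)\int_0^{w(\xi)+\epsilon}[f(\ell+s)-f(s)]\,ds\\&\ge-(w(\xi)+O(\eta))f^*+\int_0^\xi w'(\alpha)f(w(\alpha)+\epsilon)\,d\alpha.\end{aligned}\tag{28}$$

The second leg is the curve $(\alpha,\sigma(\alpha),0)$ for $\xi\le\alpha\le1-\eta$. By (27),
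$$\phi(1-\eta,\sigma(1-\eta),0)-\phi(\xi,\sigma(\xi),0)\ge(\sigma(\xi)-O(\eta))m_1-\int_\xi^{1-\eta}\frac{f(w(\alpha)+\epsilon)}{2\kappa\alpha}\,d\alpha.\tag{29}$$

The third leg is the segment $\Theta^s$, $0\le s\le1$, from $\Theta(1-\eta,\sigma,0)$ to $\Theta_1$, where $\sigma=\sigma(1-\eta)$. For any $\sigma\in[\eta,3]$, its direction plus $\operatorname{diag}(0,\eta F)$ is positive semidefinite. Convexity gives $U_1(\Theta^s)\preceq(\gamma+(1-\gamma)s)\Xi_1$. So on this leg $\Phi$ decreases by at most
$$\eta\int_0^1\langle F,[M(\Theta^s)]_{22}\rangle\,ds\le\frac{\eta}{1-\gamma}\langle F,[\bar M(\Xi_1)]_{22}\rangle\le O(\eta)\bar m_2.\tag{30}$$

*4) Averaging.* Let $\xi=\min(\xi_0,1-\eta)$, where $\xi_0$ is random with
$$\Pr(\xi_0>\alpha)=\Big(\frac{1-\alpha^2}{1+\alpha^2}\Big)^2,\qquad0\le\alpha\le1.$$
Then
$$\Pr(\xi_0>\alpha)\,w'(\alpha)=\frac{2\alpha}{\kappa(1+\alpha^2)^2}=\frac{\Pr(\xi_0\le\alpha)}{2\kappa\alpha}.$$
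Hence the final integrals in (28) and (29) cancel in expectation. Direct integration gives $\mathbb E\,w(\xi_0)=1/(2\kappa)$ and $\mathbb E[1-\xi_0^2]=4\log2-2$.

Choose $\kappa$ so that $\mathbb E\,\sigma(\xi)=1-\eta$. Then $\kappa\in[1,2]$ for small $\eta$, and $\mathbb E\,w(\xi)\le c_0^{-2}+O(\eta)$. By Lemma 2(a), (b), the function $\phi(0,\sigma,0)$ is convex in $\sigma$. Thus $\mathbb E\,\phi(0,\sigma(\xi)+\eta,0)\ge\Phi(\Xi_2)$, and the three legs give
$$\Phi(\Theta_1)-\Phi(\Xi_2)\ge(1-O(\eta))m_1-(c^2/c_0^2+O(\eta))m_2-O(\eta)\bar m_2.\tag{31}$$

To absorb the last term, use also the straight segment $\Theta(\alpha,1-\alpha,0)$, as in the proof of Lemma 3 with $\Omega=\operatorname{diag}(0,F)$. The first term there integrates to at least $\bar m_1$. The subtracted term is at most $f^*\le3m_2$ for $\alpha\le1-\eta$, and (30) with $\sigma=\eta$ bounds the rest. So
$$\Phi(\Theta_1)-\Phi(\Xi_2)\ge\bar m_1-3m_2-O(\eta)\bar m_2.\tag{32}$$

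Put $m=m_1+m_2$, $\bar m=\bar m_1+\bar m_2$ and $a=1-c^2/c_0^2>0$. Adding to (31) and (32) their versions with the users exchanged gives
$$\Delta\ge(a-O(\eta))m-O(\eta)\bar m,\qquad\Delta\ge(1-O(\eta))\bar m-3m .$$
Four times the first inequality plus $a$ times the second gives $(4+a)\Delta\ge(a-O(\eta))(m+\bar m)$. This is nonnegative for small $\eta$. The choices of $\eta$ and $b$ depend only on $c$, which proves (a).

*5) Part (b).* Suppose $\|A_1\|=c$, and take unit vectors $u,v$ with $A_1^Tv=cu$. In the normalization of step 1, up to an additive constant,
$$2R(Q_1,Q_2)=\log\frac{|Q_1+N_1(I+Q_2)N_1^T|}{|Q_1+I|}+\log\frac{|Q_2+N_2(I+Q_1)N_2^T|}{|Q_2+I|}.$$
For large $b$, both logarithms are nonpositive at $(S_1,S_2)$. Choose
$$Q_1=(b-1)(I-uu^T)\preceq S_1,\qquad Q_2=S_2+B_1vv^TB_1 .$$
Then $N_1Q_2N_1^T\succeq c^2uu^T$ and $Q_2\succeq(b-1)I$. So the two logarithms sum to at least $\log c^2+2t\log(1-1/b)$.

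The gradients at $S$ satisfy $G_1\succeq0$ and $G_2=D_2+[\Theta_1]_{22}=B_1^{-1}(I+O(1/b))B_1^{-1}$. Therefore
$$2R(Q)-2R(S)-\sum_i\langle G_i,Q_i-S_i\rangle\ge\log c^2-1-O(t/b),$$
which is positive for large $b$. Use $Q$ for a small fraction $\nu$ of the time, and $S-\frac{\nu}{1-\nu}(Q-S)\succ0$ otherwise. The average covariances are unchanged, and the sum rate increases to first order in $\nu$. ∎

## IV. Numerical Results

**Example 1 (singular covariances).** Let $H_1=H_4=h^T=[1,\ 0.1]$, $H_2=H_3=g^T=[0.5,\ 0.45]$ and $P_1=P_2=1/2$. At $S_i=\operatorname{diag}(1/2,0)$,
$$B_i=\tfrac98,\qquad V_i=\tfrac{13}8,\qquad G_i=\tfrac8{13}\operatorname{diag}\big(\tfrac89,-0.08\big).$$
The pair is stationary with $\lambda_i=64/117$. Condition (6) becomes
$$\big(\tfrac98\big)^2\|g\|^2hh^T+\tfrac98gg^T\preceq I .$$
The left side is approximately $\begin{bmatrix}0.854&0.310\\0.310&0.234\end{bmatrix}$, with largest eigenvalue below $0.99$. Hence $C^*=\log(13/9)$.

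Since the inequality is strict, (13) and (14) still hold for small $\epsilon>0$ with $\Omega_1=\operatorname{diag}((1-\epsilon)W_1,\,D_2-\epsilon W_2)$ and the symmetric $\Omega_2$. Applied to Gaussian inputs, (19) shows that every maximizer of $R$ has $\operatorname{tr}Q_i=1/2$ and $\langle W_i,Q_i\rangle=0$. So $(S_1,S_2)$ is the only maximizer. For $a_1=-a_2=(1,0)^T$, the left side of (23) is $-16/117$. The condition of [10] therefore fails.

**Example 2 (invertible matrices).** Let $H_1=H_4=I$ and $H_2=H_3=\begin{bmatrix}0.6&0.1\\0&0.6\end{bmatrix}$, so that $\|H_2\|^2<0.426$. For $P_1,P_2\le1/4$, every feasible pair has $\|B_i\|\le1.1065$. The left sides of (8) then have norm at most $0.426(1.1065^2+1.1065)<1$, and TIN achieves $C^*$.

At $S_1=S_2=0$ and $u=v=(1,0)^T$, the left side of (24) is $1.2$. Thus [1, Theorems 1 and 2] apply to this channel at no power level.

## V. Conclusion

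The noisy-interference regime of the MIMO IC is strictly larger than the one given by the genie-aided conditions of [1], [8]–[10]. The new sufficient condition is checked by linear matrix inequalities at one stationary pair, and it extends to weighted sum rates and $K$ users. For invertible channels at high interference-to-noise ratio, the largest constant for which a bound on $\max_i\|A_i\|$ guarantees optimality of a stationary pair lies between $1.608$ and $1.649$. An exact description of the regime is not obtained here.

## Appendix

### A. Proof of Lemma 1

Clearly $\theta(H)\in\mathcal D$. Let $\Theta\in\mathcal D$ and $0\preceq S'\preceq S$. Then $\Theta^{1/2}S'\Theta^{1/2}\prec I$, so $S'^{1/2}\Theta S'^{1/2}\prec I$. Completing the square gives
$$a^T\Theta(I-S'\Theta)^{-1}a=\max_u\big\{\|a+S'^{1/2}u\|_\Theta^2-\|u\|^2\big\}.$$
The right side is a maximum of increasing affine functions of $\Theta$. Hence $\Theta(I-S'\Theta)^{-1}$ is positive semidefinite, increasing and convex in $\Theta$.

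If $\Theta=\theta(H)$, multiplication on the right by $I-S'\Theta$ verifies that
$$\Theta(I-S'\Theta)^{-1}=H^T\big(I+H(S-S')H^T\big)^{-1}H.\tag{33}$$
With $S'=S$ this gives $\Gamma(\Theta)=H^TH$. Conversely, $H^TH=\Gamma(\Theta)$ gives $\theta(H)=\Gamma(I+S\Gamma)^{-1}=\Theta$. This proves (a).

For (b), let $S'$ retain only block $(k,k)$ of $S$. Then $U_k(\Theta)$ is the matrix (33) with its $k$th block row and column set to zero. Convexity and (15) follow. ∎

### B. Proof of Lemma 2

Put $\Gamma=H^TH$ and $J=I+S\Gamma=(I-S\Theta)^{-1}$. Let
$$\mathcal I=\tfrac1nI(\mathbf x^n;\mathbf y^n),\qquad\mathcal E=\tfrac1n\sum_\tau\mathbb E\operatorname{Cov}(\mathbf x(\tau)\mid\mathbf y^n).$$
Both depend only on $\Gamma$, because $(H^T\mathbf y(\tau))_\tau$ is a sufficient statistic. Both are continuous, by dominated convergence for finitely valued inputs and by the explicit formulas for Gaussian inputs.

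Omit the time index and put $\mathbf w=\mathbf x-SH^T\mathbf z=J\mathbf x-SH^T\mathbf y$. Then $\mathbf w-\mathbf v=J(\mathbf x-\mathbb E[\mathbf x|\mathbf y^n])$, and orthogonality gives
$$M=Q+S\Gamma S-J\mathcal EJ^T.\tag{34}$$
So $\Phi$ and $M$ are well defined and continuous.

(a) For a linear channel with standard Gaussian noise and an input of finite second moment, the gradient of mutual information in the channel matrix is that matrix times the error covariance [12]. Applied to $I_n\otimes H$, this gives $\nabla_H\mathcal I=H\mathcal E$. Thus $2\,d\mathcal I=\langle\mathcal E,d\Gamma\rangle$ for $\Gamma\succ0$. Also
$$d\Gamma=J^T(d\Theta)J,\qquad d\log|J|=\langle S+S\Gamma S,d\Theta\rangle .$$
By (16) and (34), $d\Phi=\langle M,d\Theta\rangle$ for $\Theta\succ0$. For a general path, integrate along $\Theta+\epsilon I$ and let $\epsilon\downarrow0$. Finally, $\Phi(0)=0$.

(b) By Lemma 1(a), we may take $H$ to be $H'$ stacked on some $H''$, where $\theta(H')=\Theta'$. The noise of the second part is independent of the first output $\mathbf y'^n$. Hence $\mathbb E[\mathbf v|\mathbf y'^n]=\mathbf v'$, and Jensen's inequality gives $M(\Theta')\preceq M(\Theta)$.

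(c) Take $H$ block diagonal. The blocks of $\mathbf v$ are then independent with zero mean. The law of block $k$ depends only on $E_k$, and this block vanishes if $E_k=0$.

(d) Put $\mathbf y'=H^{(k)}\mathbf x+\mathbf z$, $\mathbf w'=\mathbf x-S(H^{(k)})^T\mathbf z$ and $\mathbf v'=\mathbb E[\mathbf w'|\mathbf y'^n]$. The difference $\mathbf w-\mathbf w'$ lies in block $k$ and in the range of $S_k$. The hypothesis on $\Omega$ therefore gives $\Omega^{1/2}\mathbf w=\Omega^{1/2}\mathbf w'$. Since $\mathbf y^n$ is a function of $(\mathbf x_k^n,\mathbf y'^n)$, Jensen's inequality gives
$$\mathbb E\|\mathbf v\|_\Omega^2\le\mathbb E\big\|\mathbb E[\mathbf w'\mid\mathbf x_k^n,\mathbf y'^n]\big\|_\Omega^2 .$$
The inner conditional expectation is the sum of $\mathbf v'$ and the vector with $\mathbf x_k$ in block $k$ and zeros elsewhere. These two vectors are independent with zero mean. Averaging over time proves (d). ∎

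## References

[1] X. Shang, B. Chen, G. Kramer, and H. V. Poor, "On the capacity of MIMO interference channels," arXiv:0807.1543, 2008.

[2] A. B. Carleial, "A case where interference does not reduce capacity," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[3] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[4] H. Sato, "The capacity of the Gaussian interference channel under strong interference," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[5] X. Shang, G. Kramer, and B. Chen, "A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] A. S. Motahari and A. K. Khandani, "Capacity bounds for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[7] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

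[8] X. Shang, B. Chen, G. Kramer, and H. V. Poor, "Capacity regions and sum-rate capacities of vector Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[9] V. S. Annapureddy and V. V. Veeravalli, "Sum capacity of MIMO interference channels in the low interference regime," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[10] X. Shang and H. V. Poor, "Noisy-interference sum-rate capacity for vector Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013. Numbering as in arXiv:1108.0870.

[11] S. Tan and S. A. Jafar, "An exact universal noisy-interference region in reduced parameters for the two-user Gaussian interference channel," arXiv:2612.33640, 2026.

[12] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[13] G. Reeves, H. D. Pfister, and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," in *Proc. IEEE ISIT*, 2018.

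[14] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[15] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.
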